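# Output-sensitive MILP sensitivity analysis for objective and constraint coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity region of an optimal solution to a mixed-integer linear program (MILP) is the set of changes to $k$ chosen coefficients under which the solution stays optimal. For objective coefficients, Andersen, Boomsma and Nielsen obtain it from $2^k$ multi-objective MILPs with $k+1$ objectives each. We reduce this to $k+1$ problems, which is optimal if the objectives may not depend on the constraints, and to one problem otherwise. We then show, for any $k$, that a region with $f$ facets is obtained from $f+1$ single-objective MILPs if the optimum is unique. Ties add polynomially many MILPs.

For bounded MILPs we also let the constraints vary. A randomized algorithm with a MILP oracle computes the exact region in expected time polynomial in the input size and the least number of competing solutions that describe it. This requires that $k$ be fixed or that no coefficient of a continuous variable vary.

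## 1 Introduction

Sensitivity analysis asks how far the data of a problem can move before a known optimal solution must be abandoned. For a MILP, an exact answer requires further optimization. This paper shows that the amount of further optimization can be tied to the size of the answer.

We consider the problem
$$\Pi:\quad \max\{\nu(v)\mid v\in\mathcal X\},\qquad \mathcal X=\{v=(x,y)\in\mathbb Z^n_+\times\mathbb R^p_+\mid Ax+Gy\le b\},$$
with $\nu(v)=cx+hy$, rational data and a rational optimal solution $v^*$. Let $N$ be the encoding length of the input. For a set $K$ of $k$ variables, integer or continuous, put $\nu_\Delta(v)=\nu(v)+\Delta v_K$ and
$$u(v)=v_K-v_K^*,\qquad g(v)=\nu(v^*)-\nu(v).$$
For $\hat{\mathcal X}\subseteq\mathcal X$, define
$$\Omega(\hat{\mathcal X})=\{\Delta\in\mathbb R^k\mid \Delta u(v)\le g(v),\ v\in\hat{\mathcal X}\}.$$
The *sensitivity region* is $\Omega=\Omega(\mathcal X)$.

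Andersen, Boomsma, and Nielsen [2023, Theorems 3 and 5 of the preprint] recover $\Omega$ from the efficient sets of $2^k$ problems with $k+1$ objectives. These sets can be exponentially large even when $\Omega$ is a translated orthant. The authors leave changes to the right-hand side and the constraint matrix open. We improve their theorem in three ways.

1. **Fewer multi-objective problems.** We replace $2^k$ by $k+1$, which is optimal for objectives chosen independently of the constraints. One problem suffices if the objectives may depend on $N$ (Theorem 1).

2. **One MILP per facet.** If all optimal solutions agree on $K$, a region with $f$ facets is found by $f+1$ MILPs of size polynomial in $N$ and $f$. Otherwise, a number of MILPs polynomial in $N$ is added (Theorem 2). For deterministic methods working in objective space, $f+1$ is best possible, and weighted sums can require exponentially many calls when $f=3k/2$ (Theorem 3).

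3. **Changes to the constraints.** For bounded MILPs, let $f$ be the least number of competing solutions that describe the region. Again $f+1$ MILPs suffice for pure integer programs, provided that the varying coefficients belong to binary variables and every varying row has a varying right-hand side (Theorem 4). If only entries of $c,A,b$ vary, or if $k$ is fixed, a randomized algorithm with a MILP oracle takes expected time polynomial in $N$ and $f$ (Theorem 5).

Section 2 reviews earlier work. Sections 3, 4 and 5 treat the three items in turn, and Section 6 concludes.

## 2 Literature review

One line of research gives partial information at low cost. Dawande and Hooker [2000] derive sufficient conditions from a branch-and-bound tree. Deza, Badilla, and Dey [2026] use such a tree to bound the optimal value under changes to all data. Kılınç-Karzan et al. [2009] approximate $\Omega$ from inside and outside for binary variables. These methods do not in general return the exact region.

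A second line solves the whole parametric problem by weighted sums; see Bökler and Mutzel [2015], Bökler et al. [2021], and Nemesch et al. [2026]. Their output-polynomial guarantees assume fixed $k$ and refer to the entire parametric solution. Our bound for objective coefficients holds for every $k$ and counts only the facets of $\Omega$. Nemesch et al. also reduce unbounded parameter sets to bounded ones, an idea that appears in Theorem 1(b).

Closest to our subproblems are methods that treat the parameters as variables of a growing MILP, as in Dua and Pistikopoulos [2000] and Crema [2000, 2002]. These likewise compute a complete parametric solution. Sylva and Crema [2004] obtain one nondominated point from each of a sequence of growing integer programs, which essentially covers the case of Theorem 4 in which only right-hand sides vary. The link between right-hand sides and nondominated points is developed by Fallah, Ralphs, and Boland [2024]. The new feature of Theorems 2 and 4 is that every solution returned is indispensable for the sensitivity region.

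Several tools are borrowed. We use the minimal positive basis of Davis [1954], and we identify facets by rays from an interior point, as does Clarkson [1994]. Theorem 5 combines the reweighting method of Clarkson [1993] and Brönnimann and Goodrich [1995] with sampling by an NP oracle, in the spirit of Bshouty et al. [1996].

## 3 Multi-objective optimization

We begin with two standard estimates. For a positive integer $M$, let $\mathcal I$ be the set of integer vectors $(\pi,\pi_0)\in[-M,M]^{k+1}$ such that
$$(u(v),g(v))=\tau(\pi,\pi_0)\quad\text{for some }v\in\mathcal X,\ \tau\in[1/M,1].\tag{1}$$
Each gives an inequality $\pi\Delta\le\pi_0$ that holds on $\Omega$. We call $M$ *valid* if these inequalities describe $\Omega$. If $u$ and $g$ are integral and bounded on $\mathcal X$, any positive integer bound on their absolute values is valid.

**Lemma 1.** *Finitely many rational solutions determine $\Omega$, and a valid $M$ can be computed in polynomial time.*

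*Proof.* We have $\operatorname{conv}\mathcal X=\operatorname{conv}V+\operatorname{cone}E$, where $V\subseteq\mathcal X$ and $E$ are finite, $E$ consists of integral recession directions of the linear relaxation, and all these vectors have encoding length bounded by a fixed polynomial in $N$ [Meyer, 1974; Conforti, Cornuéjols, and Zambelli, 2014, Section 4.8]. Hence $\Omega=\Omega(V\cup(v^*+E))$. For these solutions, take $1/\tau$ to be the least common denominator of $(u(v),g(v))$. All numbers in (1) then have polynomial length. □

We fix such an $M$ and put $H=(k+1)!\,M^{k+1}$.

**Lemma 2.** *Consider a solvable finite system of weak and strict linear inequalities in $k$ variables, with integer data of absolute value at most $M$. It has a solution $z/\lambda$ with $z$ and $\lambda$ integral, $\|z\|_\infty\le H$ and $1\le\lambda\le H$.*

*Proof.* Replace $\pi\Delta\le\pi_0$ by $\pi z-\pi_0\lambda\le0$, replace $\pi\Delta<\pi_0$ by $\pi z-\pi_0\lambda\le-1$, and add $\lambda\ge1$. The new system is solvable. By Cramer's rule it has a solution whose entries are quotients of subdeterminants with a common denominator. Multiply this solution by the absolute value of the denominator. □

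A feasible solution of a multi-objective problem is *efficient* if no feasible solution is at least as good in all objectives and better in one. Its objective vector is then *nondominated*. The next lemma is the dominance argument of Andersen et al., stated for arbitrary objectives.

**Lemma 3.** *Let $z_1,\dots,z_q$ be rational linear objectives with efficient set $\mathcal X_E\neq\emptyset$. If $\nu_\Delta$ is a nonnegative combination of them, then $\Delta\in\Omega$ if and only if $\Delta\in\Omega(\mathcal X_E)$.*

*Proof.* Clearly $\Omega\subseteq\Omega(\mathcal X_E)$. If $\Delta\notin\Omega$, Lemma 1 gives a rational $\hat v\in\mathcal X$ with $\nu_\Delta(\hat v)>\nu_\Delta(v^*)$. Maximize $\sum_i z_i(v)$ over $v\in\mathcal X$ with $z(v)\ge z(\hat v)$.

If this problem were unbounded, an integral recession direction $r$ would satisfy $z(r)\ge0$ and $z(r)\ne0$, and no solution would be efficient. So it has an optimal solution $\bar v$ [Meyer, 1974]. This solution is efficient, and $\nu_\Delta(\bar v)\ge\nu_\Delta(\hat v)>\nu_\Delta(v^*)$. □

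Let $d^1,\dots,d^k$ be the unit vectors and $d^0=-\sum_{i\ge1}d^i$. For $j=0,\dots,k$, put $D_j=\operatorname{cone}\{d^i\mid i\ne j\}$. Let $\mathcal X_E^j$ be the efficient set for the $k+1$ objectives $\nu(v)$ and $d^iv_K$, $i\neq j$.

**Theorem 1.**

*(a) The region $\Omega$ is the union of the sets $D_j\cap\Omega(\mathcal X_E^j)$ over those $j$ for which $\mathcal X_E^j\neq\emptyset$.*

*(b) Let $\Delta^0,\dots,\Delta^k$ be the vertices of a rational simplex containing $[-H,H]^k$ in its interior. The efficient set $\mathcal X_E$ for the objectives $\nu_{\Delta^0},\dots,\nu_{\Delta^k}$ satisfies $\Omega=\Omega(\mathcal X_E)$.*

*(c) Consider a finite family of problems over $\mathcal X$, each with at most $k+1$ objectives. Let these be rational linear combinations of $\nu$ and the variables in $K$, with weights depending only on $k$ and the current coefficients of those variables. If $v^*$ and the nondominated sets determine $\Omega$ for every bounded MILP, then the family has at least $k+1$ members.*

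*Proof.* (a) The union is contained in $\Omega$ by Lemma 3. Conversely, let $\Delta\in\Omega$. The closed cones $D_j$ cover $\mathbb R^k$, because $\sum_i d^i=0$. Choose a rational $\Delta'\le\Delta$ off their boundaries, so close to $\Delta$ that the cone $D_j$ containing $\Delta'$ also contains $\Delta$.

Since $v\ge0$, we have $\nu_{\Delta'}\le\nu_\Delta$ on $\mathcal X$, so $\nu_{\Delta'}$ attains its maximum. It is a strictly positive combination of the objectives of problem $j$. Thus $\mathcal X_E^j\ne\emptyset$, and $\Delta$ lies in the union.

(b) The function $\nu$ is a strictly positive combination of the objectives, so $v^*$ is efficient. By Lemma 3, $\Omega$ and $\Omega(\mathcal X_E)$ agree on the simplex.

Suppose that $\Delta\in\Omega(\mathcal X_E)\setminus\Omega$. Where the segment from $0$ to $\Delta$ leaves $\Omega$, some inequality of $\mathcal I$ violated by $\Delta$ is tight. By Lemma 2, it is also tight at some $\Delta'\in\Omega\cap[-H,H]^k$. Points strictly between $\Delta'$ and $\Delta$ lie in $\Omega(\mathcal X_E)\setminus\Omega$. Those near $\Delta'$ lie in the simplex, a contradiction.

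(c) Up to constants, the objectives are linear forms in $z=(-g,u)$. Let $C_j\subseteq\mathbb R^{k+1}$ be the cone generated by the forms of problem $j$. We claim that these cones cover $\{1\}\times\mathbb R^k$.

Otherwise, they miss a rational $w=(1,\Delta)$ with $\Delta\ne0$. Farkas' lemma gives rational vectors $r^j$, nonnegative on $C_j$, with $wr^j=-1$. Choose a rational $z$ with $wz=1$ such that $z$ and all $z+r^j$ have negative first coordinate. Put
$$Z=\{0\}\cup\{z+r^j\}_j,\qquad Z'=Z\cup\{z\},$$
and scale both sets by a common factor to make them integral.

Each set is the image of a bounded MILP with objective $c_Kx_K+y$. Indeed, let binary variables select a point $(-g,u)$, and impose $x_K=x_K^*+u$ and $y=y^*-g-c_Ku$, with $x_K^*$ and $y^*$ large. The two instances have the same nondominated sets, since $z+r^j$ is at least as good as $z$ in problem $j$. Yet $\Delta$ belongs only to the first sensitivity region. This proves the claim.

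The cones are closed, so the full-dimensional ones alone cover the half-space $w_0\ge0$. Each of these is simplicial and admits a linear form that is positive on its nonzero elements. If there were at most $k$ such cones, some nonzero $w\in\{0\}\times\mathbb R^k$ would make all but one of the forms vanish. Replacing $w$ by $-w$ if necessary makes the last form nonpositive. Then $w$ is not covered, a contradiction. □

## 4 Varying the objective function coefficients

Reducing the number of multi-objective problems does not make them small.

**Example 1.** Consider $\max\{\sum_i x_i-2y\mid y\ge\sum_i x_i,\ x\in\{0,1\}^k\}$, with $v^*=0$ and changes to the coefficients of $x$. The region $\Omega=\{\Delta\mid\Delta_i\le1,\ i=1,\dots,k\}$ has $k$ facets. However, each of the $2^k$ binary vectors is uniquely optimal for some $\Delta$, and each gives a nondominated point of the first problem of Andersen et al. The method below solves $k+1$ MILPs. □

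### 4.1 One subproblem per facet

Assume first that all optimal solutions agree on $K$. Then every $(\pi,\pi_0)\in\mathcal I$ with $\pi_0=0$ has $\pi=0$. Hence
$$\Omega=\{\Delta\mid a\Delta\le1,\ a\in\mathcal P\},\qquad \mathcal P=\{\pi/\pi_0\mid(\pi,\pi_0)\in\mathcal I,\ \pi_0\ge1\}.$$
By polarity, the facets of $\Omega$ correspond to the nonzero vertices of $\operatorname{conv}(\mathcal P\cup\{0\})$.

For $L\subseteq\mathcal I$, let $P(L)\supseteq\Omega$ be the polyhedron defined by $L$, and let $R=P(L)\cap[-H,H]^k$. Put $\varepsilon=1/(8HM^3)$ and $\eta=(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)$. The subproblem is
$$
\begin{aligned}
\max\quad&\rho\\
\text{s.t.}\quad&(u(v),g(v))=\tau(\pi,\pi_0),\qquad \rho\pi_0=(\Delta+\eta)\pi,\\
&v\in\mathcal X,\quad \Delta\in R,\quad 1/M\le\tau\le1,\quad|\rho|\le kM(H+1),\\
&\pi\in\mathbb Z^k\cap[-M,M]^k,\quad\pi_0\in\{1,\dots,M\}.
\end{aligned}\tag{2}
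$$

Every product in (2) has one bounded integer factor and one bounded continuous factor. Expand the integer factor in binary. The product $\omega$ of a bit $\sigma$ and a variable $\theta\in[-U,U]$ is described exactly by $|\omega|\le U\sigma$ and $|\theta-\omega|\le U(1-\sigma)$ [Glover, 1975]. Thus (2) is a MILP. It adds $O(k\log 2M)$ variables and $|L|+O(k\log 2M)$ constraints to $\Pi$.

**Lemma 4.** *If an optimal solution of (2) has $\pi\Delta>\pi_0$, then $(\pi,\pi_0)$ defines a facet of $\Omega$ not represented in $L$. If it has $\pi\Delta\le\pi_0$, or if (2) is infeasible, then $P(L)=\Omega$.*

*Proof.* Problem (2) maximizes $(\Delta+\eta)a$ over $R\times\mathcal P$. Since $0\in R$, infeasibility means that $\mathcal P=\emptyset$ and $\Omega=\mathbb R^k$.

Let $(\Delta,a)$ be optimal. We may move $\Delta$ to a vertex of $R$ without changing $a\Delta$. The coordinates of any vertex of $R$ have a common denominator at most $H$. Also,
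$$|\eta(a-a')|\le4M\varepsilon=\frac1{2HM^2},\qquad a'\in\mathcal P.\tag{3}$$
The number $\Delta(a-a')$ is zero or has absolute value at least $1/(HM^2)$. Therefore $a$ maximizes $\Delta a'$ over $\mathcal P$.

It is also the lexicographically largest maximizer. Indeed, if $a$ and $a'$ first differ in coordinate $i$, that coordinate contributes at least $\varepsilon^i/M^2$ in absolute value to $\eta(a-a')$. The later coordinates contribute at most $4M\varepsilon^{i+1}$, which is smaller.

If $a\Delta>1$, it follows that $a$ is a nonzero vertex of $\operatorname{conv}(\mathcal P\cup\{0\})$. Its facet is new, since $\Delta\in P(L)$.

Suppose instead that $a\Delta\le1$ and $P(L)\ne\Omega$. Lemma 2 gives $\Delta'\in R$ and $a'\in\mathcal P$ with $a'\Delta'>1$. We may take $\Delta'$ to be a vertex, and then $a'\Delta'\ge1+1/(HM)$. By (3), the pair $(\Delta',a')$ is better than $(\Delta,a)$, a contradiction. □

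**Theorem 2.** *Let $\Omega$ have $f$ facets, with $k$ arbitrary and $\mathcal X$ possibly unbounded. If all optimal solutions agree on $K$, an irredundant description of $\Omega$ is obtained from $f+1$ MILPs. Otherwise, the affine hull and the facets of $\Omega$ are obtained from $f+\operatorname{poly}(k,\log 2M)$ MILPs. The sizes of the MILPs and all remaining work are polynomial in $N$ and $f$.*

*Proof.* In the first case, start from $L=\emptyset$ and add the inequality returned by (2) until Lemma 4 certifies that $P(L)=\Omega$.

In the second case, we first find a relative interior point. For a given rational $\Delta$, maximizing $\pi\Delta-\pi_0$ over $\mathcal I$ is one MILP, and it solves the separation problem for $\Omega$. By the equivalence of separation and optimization for rational polyhedra [Grötschel, Lovász, and Schrijver, 1988, Theorem 6.4.9], we can optimize over $\Omega\cap[-1,1]^k$ with polynomially many such calls.

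Maintain linearly independent points of $\Omega$ and independent homogeneous equations valid on $\Omega$. Maximize and minimize a nonzero vector orthogonal to all these points and equation normals. This yields a new point or a new equation. After $k$ steps, the points $e^1,\dots,e^r$ span the linear hull of $\Omega$. If $r=0$, then $\Omega=\{0\}$. Otherwise $\Delta^0=\sum_i e^i/(r+1)$ is a relative interior point, since $0\in\Omega$.

Substitute $\Delta=\Delta^0+E\Delta'$, where $E$ has columns $e^i$. The inequalities of $\mathcal I$ become
$$(\pi E)\Delta'\le\pi_0-\pi\Delta^0.$$
After multiplication by a common denominator, their coefficients $(\pi',\pi_0')$ are integral linear functions of $(\pi,\pi_0)$, of length polynomial in $k$ and $\log 2M$. They describe a region with $0$ in its interior.

In (2), keep the constraints expressing $(\pi,\pi_0)\in\mathcal I$, now allowing $\pi_0=0$. Use $\Delta'$ and $(\pi',\pi_0')$ elsewhere, with $\pi_0'\ge1$ and the constants recomputed for the new coefficients. The proof of Lemma 4 applies unchanged. □

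### 4.2 Lower bounds

An *objective-space method* is given $k$ and a valid $M$, and learns about $\Pi$ only through calls of the following kind. It specifies new binary or continuous variables, together with linear inequalities and a linear objective in $u(v)$, $g(v)$ and the new variables. The solver optimizes subject to $v\in\mathcal X$. It returns the values of these quantities at an optimum of its choice, or reports infeasibility or unboundedness.

The method of Theorem 2 is of this kind. So are methods based on weighted sum, $\varepsilon$-constraint or Tchebycheff scalarizations of the problems of Andersen et al., which add at most one variable.

**Theorem 3.** *Consider any correct deterministic objective-space method.*

*(a) For all $k\ge2$ and $f\ge1$, it makes at least $f+1$ calls on some instance with a unique optimum and $f$ facets.*

*(b) Let $k=2d$, and suppose that each call adds at most $q$ variables and $\ell$ inequalities. On a 0-1 program of size polynomial in $k$, with a unique optimum and $3d$ facets, it makes at least*
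$$\frac{4^d-1}{3^d\,2^q(\ell+1)^{q+1}}$$
*calls. In particular, polynomially many calls with polynomially many inequalities require $q$ to be of order at least $k/\log k$.*

*Proof.* (a) Let the feasible pairs $(u,g)$ be $0$ and $((t,1,0,\dots,0),t^2)$ for $t=1,\dots,f+1$. Each nonzero pair defines a facet, by the strict convexity of $t^2$. Some nonzero pair is not returned in the first $f$ calls. Deleting it gives an instance with $f$ facets and the same $M$, on which the solver can give the same answers. The method cannot stop after these calls.

(b) Put $V=(k+2)!$ and $W=2V+1$. Take $x\in\{0,1\}^k$ and binary variables $z_j=\max(x_{2j-1},x_{2j})$, and maximize $-\sum_{j=1}^dW^jz_j$. Thus $u=x$ and $g=g(x)=\sum_jW^jz_j$. The region is given by
$$\Delta_{2j-1}\le W^j,\quad \Delta_{2j}\le W^j,\quad \Delta_{2j-1}+\Delta_{2j}\le W^j,\qquad j=1,\dots,d.$$
Every inequality $\Delta x\le g(x)$ is tight somewhere on it. For $\bar x\ne0$, adding the feasible pair $(\bar x,g(\bar x)-1)$ therefore changes the region. One more binary variable accomplishes this, and $M=2W^d$ is valid for all these instances.

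We claim that an affine function $\phi$ satisfies $|\phi(x)-g(x)|\le1$ for at most $3^d$ binary vectors. A minimal affine dependency among such vectors has integer coefficients $\mu_x$ with $\sum_x|\mu_x|\le V$. The integers $n_j=\sum_x\mu_xz_j(x)$ then satisfy $|n_j|\le V$ and $|\sum_jW^jn_j|\le V$, so they all vanish. Hence the lifted points $(x,z(x))$ span an affine space of dimension at most $2d$.

Reveal the blocks $(x_{2j-1},x_{2j},z_j)$ in order, and let $e_j$ be the increase in the dimension of the projection of this space at step $j$. The four possible values of a block are affinely independent, so at most $e_j+1$ of them extend any given earlier blocks. Since $\sum_je_j\le2d$, we have $\prod_j(e_j+1)\le3^d$. This proves the claim.

Now fix a call made on the original instance, written as a maximization. Let $\psi(u,g)$ be the supremum of its objective over the new variables. Adding the pair for $\bar x$ forces a different answer only if its $\psi$-value exceeds that of every original pair. If there are such $\bar x$, choose a real $\alpha$ such that $\{\psi\ge\alpha\}$ contains all their added pairs and no original pair.

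This set is a union of at most $2^q$ projections of polyhedra with $\ell+1$ inequalities. Each projection is described by at most $(\ell+1)^{q+1}$ inequalities, because the extreme rays of its projection cone have distinct supports of size at most $q+1$. For each such $\bar x$, one of these inequalities holds at $(\bar x,g(\bar x)-1)$ and fails at $(\bar x,g(\bar x))$. It has the form $g\le\phi(u)$, with $|\phi(\bar x)-g(\bar x)|\le1$.

By the claim, one call rules out at most $3^d2^q(\ell+1)^{q+1}$ of the $4^d-1$ modified instances. All must be ruled out. □

## 5 Simultaneous variations of the objective function and the constraints

We now let $\Delta$ collect the changes to any $k$ entries of $c,h,A,G,b$. Throughout this section, all variables have finite upper bounds that do not vary. Let $F$ be the set of $\Delta$ for which $v^*$ is feasible, and $\Omega\subseteq F$ the set for which it is optimal. In general $\Omega$ is neither convex nor closed.

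A *rival* is an integer vector $x$ within the bounds, together with a choice of $p$ constraints, possibly including bounds on $y$. It *wins* at $\Delta$ if the chosen constraints, perturbed and taken as equations, determine a unique $y$, and $(x,y)$ is feasible and strictly better than $v^*$ in the perturbed problem. For $p=0$, a rival is simply an integer vector. For a list $L$ of rivals, put
$$\Omega(L)=\{\Delta\in F\mid\text{no member of }L\text{ wins at }\Delta\}.$$

We call $L$ *complete* if $\Omega(L)=\Omega$. The list of all rivals is complete, since a linear function attains its maximum over a polytope at a vertex. Let $f$ be the length of a shortest complete list. If only the objective varies and $\Omega$ is full-dimensional, this is the number of facets.

### 5.1 Coefficients of binary variables

**Theorem 4.** *Let $\Pi$ be a bounded pure integer program. Suppose that every variable with a varying coefficient is binary, and that every row with a varying coefficient has a varying right-hand side. Then a shortest complete list is obtained deterministically from $f+1$ MILPs of size polynomial in $N$ and $f$.*

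*Proof.* Scale the data to integers. Let $J$ be the set of rows with varying right-hand side, and give the objective the index $0$. We need only consider the set $\mathcal X'$ of rivals satisfying the rows outside $J$. For $i\in J\cup\{0\}$, let $K_i$ be the set of columns varying in row $i$, and put $S_i(x)=\{j\in K_i\mid x_j\ne x_j^*\}$.

Make an invertible affine change of parameters. Let $s_i$ be the slack of $x^*$ in the perturbed row $i$. Let $\delta_{ij}$ be the change to coefficient $(i,j)$, multiplied by $1-2x_j^*$ for $i\in J$ and by $2x_j^*-1$ for $i=0$. Then $F=\{s\ge0\}$, and $x\in\mathcal X'$ wins exactly when
$$\gamma_0(x)+\sum_{j\in S_0(x)}\delta_{0j}<0,\qquad \gamma_i(x)+\sum_{j\in S_i(x)}\delta_{ij}\le s_i\quad(i\in J),\tag{4}$$
where $\gamma_0(x)=c(x^*-x)$ and $\gamma_i(x)=A_i(x-x^*)$.

Put $t_i(x)=\gamma_i(x)$ if $S_i(x)\ne\emptyset$. Otherwise put $t_i(x)=\max(\gamma_i(x),0)$ for $i\in J$, and $t_0(x)=\max(\gamma_0(x),-1)$. Replacing $\gamma$ by $t$ does not change (4) on $F$. Thus the *type* $(S_i(x),t_i(x))_i$ determines where in $F$ the rival wins. Let the integer $\Gamma\ge1$ bound all $|\gamma_i|$ on $\mathcal X'$, and define
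$$\Phi(x)=\bigl(2(|J|+1)\Gamma+1\bigr)\sum_i|S_i(x)|+\sum_it_i(x).$$

Starting from $L=\emptyset$, repeatedly add a rival $x$ that minimizes $\Phi$ among those winning somewhere in $\Omega(L)$. Stop when there is none. The final list is complete and has distinct types. We show that every complete list contains each of these types.

Take a point of $\Omega(L)$ at which the selected $x$ wins. Increasing $\delta$ or decreasing $s$ creates no new winners. We may therefore make the following moves while staying in $\Omega(L)$ and keeping $x$ a winner.

- For $i\in J$ with $S_i(x)\neq\emptyset$, increase one $\delta_{ij}$, $j\in S_i(x)$, until row $i$ is tight for $x$.
- For $i\in J$ with $S_i(x)=\emptyset$, decrease $s_i$ to $t_i(x)$.
- If $S_0(x)\ne\emptyset$, increase one $\delta_{0j}$, $j\in S_0(x)$, until the first expression in (4) lies in $[-1,0)$.
- Increase all $\delta_{ij}$ with $j\notin S_i(x)$ until every winner $x'$ has $S_i(x')\subseteq S_i(x)$ for all $i$.

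Every winner $x'$ at the resulting point has $\Phi(x')\ge\Phi(x)$. This forces $S_i(x')=S_i(x)$ for all $i$. The first three moves, and the integrality of $t_0$, then give $t_i(x')\le t_i(x)$ for all $i$, so equality holds. All winners at this point thus have the type of $x$, as required.

It remains to express a selection as one MILP in $x,\delta,s,t$. By Lemma 2 with $M=\Gamma$, we may bound $(\delta,s)$ by $H$ and impose strict inequalities with margin $1/H$. The products $\delta_{ij}|x_j-x_j^*|$ are linearized as in (2). Each member of $L$ contributes a disjunction of $|J|+1$ inequalities in bounded variables, modeled with binary variables. Finally, impose $t_i\ge\gamma_i(x)$ for all $i$, together with $t_i\ge-\Gamma|S_i(x)|$ for $i\in J$ and $t_0\ge-1-\Gamma|S_0(x)|$. Minimization makes $t_i=t_i(x)$. □

If only the objective varies, no disjunctions occur, and this subproblem adds just $2k+1$ continuous variables. For pure 0-1 programs, the bound on $q$ in Theorem 3(b) is therefore tight up to a logarithmic factor.

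### 5.2 The general case

The condition on the right-hand sides in Theorem 4 cannot be dropped unless the polynomial hierarchy collapses.

**Proposition 1.** *If objective and matrix coefficients vary, deciding whether $f\le t$ is $\Sigma_2^p$-hard, even for 0-1 programs with $f\le N$.*

*Proof.* Given a formula in disjunctive normal form, deciding whether some $t$ or fewer of its terms form an equivalent formula is $\Sigma_2^p$-complete [Umans, 1999]. We may assume that every term is consistent.

Introduce a binary selector for each term, and let the binary variable $z$ equal their sum. For each Boolean variable $i$, use linear equations to set $(x_i^+,x_i^-)$ to $(1,0)$ if the selected term contains the positive literal, to $(0,1)$ if it contains the negative literal, and to $(1,1)$ otherwise. Maximize $(\Delta_0-1)z$ subject to $\alpha_ix_i^++\beta_ix_i^-\le0$ for all $i$. The parameters $\Delta_0,\alpha_i,\beta_i$ are nominally zero.

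The optimal solution selects no term, so $F=\{\alpha_i+\beta_i\le0\text{ for all }i\}$. A term wins at a point of $F$ exactly when $\Delta_0>1$, its positive literals have $\alpha_i\le0$, and its negative literals have $\beta_i\le0$.

Encode a truth assignment by $\Delta_0=2$ and $(\alpha_i,\beta_i)=(-1,1)$ or $(1,-1)$. The winners are then the satisfied terms, so a complete list is an equivalent formula.

Conversely, suppose a term wins at a point of $F$. Extend it to an assignment in which true variables have $\alpha_i\le0$ and false variables have $\beta_i\le0$. This is possible since $\alpha_i+\beta_i\le0$. Any equivalent subformula has a term satisfied by this assignment, and that term wins. □

Finding a shortest list in expected time polynomial in $N$ and $f$, with a MILP oracle, would thus give $\Sigma_2^p=\mathrm{ZPP}^{\mathrm{NP}}$. The exact region can still be computed if a somewhat longer list is accepted.

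**Theorem 5.** *Let $\Pi$ be bounded, and suppose that (a) only entries of $c,A,b$ vary, with $k$ arbitrary, or (b) arbitrary entries vary, with $k$ fixed. A randomized algorithm with a MILP oracle always returns a complete list and runs in expected time polynomial in $N$ and $f$. The list has expected length $O(kf\log(N+f))$ in case (a), and length exactly $f$ in case (b).*

*Proof.* MILP feasibility is NP-complete, so the solver serves as an NP oracle. Encode each rival by a unique string of a common length $\beta=\operatorname{poly}(N)$. By Cramer's rule, whether a rival wins depends on the signs of polynomially many polynomials in $\Delta$ of polynomial degree. In case (a) these are affine. In both cases they can be computed in polynomial time. We need three facts.

*Testing.* With the oracle, we can decide in polynomial time whether $L$ is complete, and otherwise find $\Delta\in\Omega(L)\setminus\Omega$.

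In case (a), such a point satisfies the inequalities of $F$, the winning conditions of one rival, and the negation of one condition for each member of $L$. By Lemma 2 it can be chosen rational and of polynomial length, so the search is in NP.

In case (b), guess the winning rival. In fixed dimension, one can compute in polynomial time an algebraic sample point for each realizable sign pattern of given polynomials, and evaluate signs at these points [Basu, Pollack, and Roy, 2006, Chapter 13]. The search is again in NP. In both cases, we can afterwards test in polynomial time whether any given rival wins at the point found.

*Sampling.* Given points $\Delta^1,\dots,\Delta^j$, give a rival weight $2^e$ if it wins at $e$ of them. Sampling in proportion to weight amounts to sampling uniformly a pair consisting of a rival and a subset of the indices at which it wins. These pairs are recognizable in polynomial time. A uniform element of such a set can be generated in expected polynomial time with an NP oracle [Bellare, Goldreich, and Petrank, 2000].

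*Nets.* For $m\ge k\ge2$, a family of $m$ polynomials of degree at most $D$ in $k$ variables has at most $(50Dm/k)^k$ sign patterns [Matoušek, 2002, Theorem 6.2.1]. Hence any $t$ rivals give at most $(Ct)^k$ sets of winners, with $C=\operatorname{poly}(N)$; for $k=1$ this follows by counting roots. Call a sample an *$\epsilon$-net* if it contains a winner at every $\Delta$ whose winners carry more than an $\epsilon$ fraction of the weight. For $t\ge8/\epsilon$ independent samples, the probability of not being an $\epsilon$-net is at most $2(2Ct)^k2^{-\epsilon t/2}$ [Haussler and Welzl, 1987].

The algorithm first tests the empty list, so assume $f\ge1$. It then runs phases $\varphi=1,2,4,\dots$, each starting with no recorded points. A phase has $T=4\varphi\beta$ rounds. Choose $t=O(k\varphi\log(N+\varphi))$ so that a sample of size $t$ fails to be a $1/(2\varphi)$-net with probability at most $1/(2\varphi T)$. In each round, draw $t$ rivals and test this list. Return it if it is complete, and otherwise record the point found.

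Suppose that $\varphi\ge f$, all samples of the phase are nets, and none is complete. No sampled rival wins at the recorded point, so each round multiplies the total weight by at most $1+1/(2\varphi)$. Each round also doubles the weight of some member of a fixed shortest complete list. Therefore
$$2^{T/\varphi}\le2^\beta\exp\!\left(\frac{T}{2\varphi}\right)<2^{\beta+3T/(4\varphi)},$$
which contradicts $T=4\varphi\beta$.

A phase with $\varphi\ge f$ thus fails with probability at most $1/(2\varphi)$. The $j$th phase after the first such phase is reached with probability at most $2^{-j(j+1)/2}$, and its expected cost is polynomial in $N$ and $2^jf$. Summing over $j$ gives the bounds on expected time and length.

In case (b), once a complete list $L$ is known, another list $L'$ is complete exactly when $\Omega(L')=\Omega(L)$. Sample points decide this in polynomial time. The oracle therefore finds a shortest complete list. □

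## 6 Conclusions

For objective coefficients, the $2^k$ multi-objective problems of Andersen et al. can be replaced by $k+1$. With a unique optimum, they can also be replaced by one single-objective MILP per facet and one final MILP. For bounded problems, Theorems 4 and 5 extend exact, output-sensitive analysis to the right-hand side and the constraint matrix under their stated conditions.

The guarantees treat each MILP solve as one step. The subproblems use large constants and exact arithmetic, Theorem 5 relies on general reductions, and we have not tested the methods numerically. It remains open whether Theorem 5 can be derandomized, and whether it extends to coefficients of continuous variables when $k$ is not fixed.
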